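# A sharp smoothness threshold for adaptive debiased machine learning with learned strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive debiased machine learning (ADML) learns a working model from the data and aims to be as precise as an oracle that knows the model. For learned features, its guarantee asks for a learning rate faster than $n^{-1/4}$. We study whether any estimator can do without this rate. The target is the counterfactual mean of a binary outcome under strong overlap. The outcome regression takes $J$ separated values on unknown strata of $[0,1]^d$, cut out by $K$ graphs of $s$-Hölder functions. In this model the semiparametric efficiency bound is the oracle variance for every $s$. For $K\ge J+1$, we prove that an estimator matching the oracle at every distribution exists if and only if $s\ge d-1$, which is where the learning rate reaches $n^{-1/4}$. For $s<d-1$, even with a known propensity score, the local minimax risk at interior distributions tends to the fully nonparametric bound as $K$ grows. This holds for truncated squared error on neighborhoods shrinking more slowly than $n^{-1/4}$. The reason is that thin layers between random smooth surfaces can imitate any bounded local perturbation of the regression. In contrast, when the strata are stacked in order, an estimator that debiases only near the learned boundaries matches the oracle uniformly for every $s>0$, under the usual product-rate condition.

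## 1. Introduction

Debiased estimators of causal parameters, such as the augmented inverse probability weighted (AIPW) estimator, attain the nonparametric efficiency bound. This bound can be large when treatment probabilities vary widely. If the outcome regression depends on the covariates only through a coarse feature, an analyst who knows that feature can adjust for it alone and obtain a smaller variance.

The ADML framework of van der Laan, Carone, Luedtke and van der Laan (2023), henceforth VCLV, gives conditions under which such structure can be learned at no first-order cost. It includes the estimator of Benkeser et al. (2020). Under a Lipschitz condition, Lemma 1 of VCLV bounds the model approximation error by the squared error of the learned feature. A learning rate of $o_p(n^{-1/4})$ is therefore enough. Waagepetersen et al. (2026) and Aradillas Fernández et al. (2026) give further sufficient conditions for learned representations. These results leave open whether a better estimator could match the oracle with slower learning. VCLV also raise, in their conclusion, the question of matching the oracle uniformly.

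The available lower bounds do not settle these questions. The rate bounds of Jin and Syrgkanis (2024) and Bonvini et al. (2024) rely on an unknown propensity score. When it is known, root-$n$ estimation is immediate and only the variance is at stake. Arguments of Hodges type (Leeb and Pötscher, 2008) use a smooth path along which the oracle estimator is biased to first order. We study a model that contains no such path.

### 1.1. Contributions of this work

We consider a counterfactual mean with a binary outcome and strong overlap. The regression takes $J$ separated values on strata defined by $K$ splits, each the graph of an $s$-Hölder function of $d-1$ covariates. This case is favorable to ADML, because its Lipschitz condition holds automatically for a feature with finitely many values. Our results are the following.

1. For $K\ge J+1$, some estimator matches the oracle at every distribution if and only if $s\ge d-1$. ADML does so throughout this range, and uniformly if $s>d-1$.
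2. Let $s<d-1$. An estimator that is asymptotically linear at an interior distribution, with variance below the nonparametric bound, cannot be uniformly root-$n$ consistent once two more splits are allowed. This holds even with a known propensity score.
3. For $s<d-1$ and a known or sufficiently accurate propensity score, the local minimax risk defined in Section 2.2 converges to the nonparametric bound as $K$ grows. The semiparametric efficiency bound remains the oracle variance for every $K$.
4. For ordered strata, we construct an estimator that matches the oracle uniformly at every $s>0$, under the usual product-rate condition. For $s<d-1$, the exponent in that condition cannot be improved.

Ordered and general strata can be learned at the same rate. The learning rate alone therefore does not determine whether the oracle can be matched.

Related work includes unattainable information bounds, volume estimation and the detection of filaments. Appendix A discusses it and credits the techniques we use.

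Section 2 gives the model and main results, and Section 3 computes the efficiency bound. Section 4 develops the lower bounds. Section 5 constructs the estimators, and Section 6 concludes. Complete proofs are in Appendices B–E.

## 2. Adaptive inference with learned strata

### 2.1. Preliminaries

We observe $n$ independent copies of $O=(W,A,Y)$, with empirical measure $P_n$. The covariate $W$ lies in $[0,1]^d$, where $d\ge2$. We put $m=d-1$ and write $w=(x,z)$ with $x\in[0,1]^m$. The treatment $A$ and outcome $Y$ are binary. Only treated outcomes are recorded, so $Y=0$ when $A=0$.

We identify a distribution $P$ with $(p,\pi,\mu)$, where $p$ is the density of $W$, $\pi(w)=P(A=1\mid W=w)$ and $\mu(w)=E_P(Y\mid A=1,W=w)$. The target is $\Psi(P)=\int\mu p$. We write $\lambda$ for Lebesgue measure, $\|\cdot\|$ for the $L^2(\lambda)$ norm and $H$ for Hellinger distance.

Fix $J\ge2$, $0<c\le1/(4J)$, $s>0$ and $L\ge2$. Let $k$ be the largest integer strictly below $s$. The norm $\|g\|_{C^s}$ is the largest supremum norm of a partial derivative of order at most $k$, plus the largest $(s-k)$-Hölder constant of those of order $k$. Let $\Sigma$ be the ball of radius $L$ for this norm on $[0,1]^m$. Consider the following conditions.

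- **(A1)** *Overlap:* $c\le p\le1/c$ and $\pi\ge c$.
- **(A2)** *Separated strata:* $\mu(w)=\theta_{\phi(w)}$ for a map $\phi:[0,1]^d\to\{1,\dots,J\}$ with $\lambda(\phi=j)\ge c$ for each $j$. The vector $\theta$ lies in $\Theta=\{\theta:\theta_1\ge c,\ \theta_{j+1}-\theta_j\ge c,\ \theta_J\le1-c\}$.
- **(A3)** *Smooth splits:* $\phi(x,z)$ is some function of $(1\{z>g_k(x)\})_{k\le K}$, with $g_1,\dots,g_K\in\Sigma$.
- **(A4)** *Ordered strata:* $\phi(x,z)=1+\sum_{k<J}1\{z>g_k(x)\}$, with $g_1,\dots,g_{J-1}\in\Sigma$.

Let $\mathcal M$ be the model defined by (A1)–(A2). Adding (A3) gives $\mathcal M_K$, which increases with $K$. Adding (A4) gives $\mathcal M^\uparrow\subset\mathcal M_{J-1}$. We call $P$ *interior* if (A1)–(A2) hold with some constant larger than $c$. Estimators may depend on the constants defining the model. A subscript $0$ marks a summary of $P_0$.

### 2.2. Framework and overview of results

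An oracle who knows $\phi$ stratifies on it. With $\bar\pi(w)=P\{A=1\mid\phi(W)=\phi(w)\}$, the oracle and nonparametric influence functions are

$$
D_P=\mu-\Psi(P)+\frac{A}{\bar\pi}(Y-\mu),\qquad D_P^{\rm np}=\mu-\Psi(P)+\frac{A}{\pi}(Y-\mu).
$$

The first is the influence function of Benkeser et al. (2020), recovered in Example 3 of VCLV. The two variances are

$$
\sigma_{\rm or}^2(P)=\operatorname{var}_P\mu+E_P\frac{\mu(1-\mu)}{\bar\pi},\qquad
\sigma_{\rm np}^2(P)=\operatorname{var}_P\mu+E_P\frac{\mu(1-\mu)}{\pi}.
$$

By Jensen's inequality, $\sigma_{\rm or}<\sigma_{\rm np}$ unless $\pi=\bar\pi$ almost everywhere.

An estimator is *oracle-equivalent at $P$* if $\hat\psi_n=\Psi(P)+P_nD_P+o_P(n^{-1/2})$. It is *uniformly* oracle-equivalent on a set if this holds along every sequence of distributions in the set.

**Theorem 1 (Smoothness threshold).** *Let $K\ge J+1$. An estimator that is oracle-equivalent at every $P\in\mathcal M_K$ exists if and only if $s\ge d-1$. If $s>d-1$, it can be chosen uniformly oracle-equivalent on $\mathcal M_K$. If $s<d-1$, none exists even when $p$, $\pi$ and $\theta$ are revealed.*

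We next measure how much is lost below the threshold. The regression can be learned in $L^2$ at rate $n^{-a}$, where

$$
a=\frac{s}{2(s+d-1)}.
$$

Thus $a>1/4$ exactly when $s>d-1$.

Fix $P_0$ and radii $r_n\to0$ with $n^{1/4}r_n\to\infty$. For $b\in[0,\infty]$ and a model $\mathcal P$, define

$$
\mathcal N_n(\mathcal P)=\{P\in\mathcal P:\ H(P,P_0)\le r_n,\ \|\pi-\pi_0\|\le n^{-b}\}.
$$

Here $\pi_0$ plays the role of a propensity estimate with error $n^{-b}$. The case $b=\infty$ is a known propensity score, and $b=0$ adds no restriction. For a fixed loss $\ell(y)=\min(y^2,M)$, put

$$
R_n(\mathcal P)=\inf_{T_n}\sup_{P\in\mathcal N_n(\mathcal P)}E_P\,\ell\big(\sqrt n\{T_n-\Psi(P)\}\big).
$$

Let $R_{\rm or}$ and $R_{\rm np}$ be the means of $\ell$ under $N(0,\sigma^2_{\rm or}(P_0))$ and $N(0,\sigma^2_{\rm np}(P_0))$.

**Theorem 2 (Local minimax risk).** *Let $P_0\in\mathcal M_{K_0}$ be interior.*

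*(i) If $s>d-1$, then $R_n(\mathcal M_K)\to R_{\rm or}$ for every $b$ and every $K\ge K_0$.*

*(ii) If $s<d-1$ and $a+b>1/2$, then*

$$
\lim_{K\to\infty}\liminf_{n\to\infty}R_n(\mathcal M_K)=\lim_{K\to\infty}\limsup_{n\to\infty}R_n(\mathcal M_K)=R_{\rm np}.
$$

*(iii) If $P_0\in\mathcal M^\uparrow$ and $a+b>1/2$, then $R_n(\mathcal M^\uparrow)\to R_{\rm or}$, whatever the value of $s$.*

**Example 1.** Take two outcome levels, $s=2$ and $K\ge3$. The oracle can be matched at every distribution with two or three covariates, but not with four. With a single ordered split and a known propensity score, it can be matched uniformly in every dimension.

The variance at stake can be large. Take $c<0.05$, and let $\pi$ equal $0.05$ or $0.95$ with equal probability in each stratum. Then the second term of $\sigma_{\rm np}^2$ is more than five times that of $\sigma_{\rm or}^2$.

## 3. The oracle influence function and statistical efficiency

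Classical efficiency theory assigns no cost to learning the strata, even when they are arbitrary measurable sets.

**Theorem 3 (Efficiency bound).** *There is a constant $C=C(c,J)$ such that*

$$
|\Psi(Q)-\Psi(P)-QD_P|\le CH^2(P,Q)\qquad\text{for all }P,Q\in\mathcal M.
$$

*At an interior $P$, the efficient influence function of $\Psi$ is $D_P$ in each of the models $\mathcal M$, $\mathcal M_K$ and $\mathcal M^\uparrow$ that contains $P$.*

The reason is that relabeling a set of volume $\epsilon$ moves $\Psi$ by $O(\epsilon)$, but moves $P$ by order $\sqrt\epsilon$ in Hellinger distance.

Theorem 3 also explains the condition on $r_n$. On neighborhoods of radius $o(n^{-1/4})$, the statistic $\Psi(P_0)+P_nD_{P_0}$ has limiting risk $R_{\rm or}$. The exponent $1/4$ in the radius used in Theorem 2(ii) is therefore sharp.

For bounded $u,v$ with $\int vp_0=0$, we will use the path

$$
P_t^{u,v}=\big(p_0(1+tv),\ \pi_0,\ \mu_0+tu\big). \tag{1}
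$$

Its score at $t=0$ is $v+Au(Y-\mu_0)/\{\mu_0(1-\mu_0)\}$. Take $v=\mu_0-\Psi(P_0)$. The choice $u=\mu_0(1-\mu_0)/\bar\pi_0$ preserves the strata and has score $D_{P_0}$. The choice $u=\mu_0(1-\mu_0)/\pi_0$ has score $D^{\rm np}_{P_0}$ and generally leaves $\mathcal M$. The Cramér–Rao bounds for $\Psi$ on these two paths are $\sigma^2_{\rm or}(P_0)$ and $\sigma^2_{\rm np}(P_0)$.

## 4. Unavoidable model approximation error

### 4.1. Construction and overview

We relabel the points in a layer of thickness of order $n^{-1/2}$ above a random surface. This moves the target by order $n^{-1/2}$. For any fixed layer the change is easy to detect, since it affects about $\sqrt n$ observations. For a random layer it cannot be reliably detected, provided two independent layers rarely overlap much. Surfaces with this property exist whenever $s<d-1$.

**Lemma 1 (Overlap of random layers).** *Let $s<m$. There are a random function $\zeta$ with $\|\zeta\|_{C^s}\le1$ and a finite function $\Gamma$ on $(0,\infty)$ with the following property. Let $\eta,t>0$, let $\tau:[0,1]^m\to[0,t]$ be measurable, and let $V$ be a real random variable independent of $\zeta$. Define*

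$$
S=\{(x,z):0<z-V-\eta\zeta(x)\le\tau(x)\}. \tag{2}
$$

*If $S'$ is an independent copy of $S$, then*

$$
E\exp\{h\eta t^{-2}\lambda(S\cap S')\}\le\Gamma(h)\qquad\text{for every }h>0.
$$

*Proof sketch.* Take $s<s'<m$, and let $\zeta$ have independent fluctuations of height $\delta^{s'}$ at each dyadic scale $\delta$. Given $\zeta$ at $i$ points, its value at distance $\delta$ from all of them has density $O(\delta^{-s'})$. Since $s'<m$, this bound integrates to $O(i^{s'/m})$. The $r$th moment of the normalized overlap is then at most $C^r(r!)^{s'/m}$, which gives every exponential moment. The full proof is in Appendix C.1.

### 4.2. One hidden layer

Because $h$ is arbitrary in Lemma 1, a layer can hide any fixed multiple of $n^{-1/2}$ in volume. It can do so inside any cube, however small.

**Theorem 4 (Two additional splits).** *Let $s<d-1$ and let $P_0\in\mathcal M_K$ be interior.*

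*(i) Suppose $\hat\psi_n=\Psi(P_0)+P_nD+o_{P_0}(n^{-1/2})$, where $P_0D=0$ and $P_0D^2<\sigma^2_{\rm np}(P_0)$. Then, for every $y>0$ and even for $b=\infty$,*

$$
\sup_{P\in\mathcal N_n(\mathcal M_{K+2})}P^n\big(\sqrt n\,|\hat\psi_n-\Psi(P)|>y\big)\to1.
$$

*(ii) Suppose $\pi_0$ is continuous and $\sigma_{\rm or}(P_0)<\sigma_{\rm np}(P_0)$, and let $r>0$. No estimator is oracle-equivalent at all $P\in\mathcal M_{K+2}$ with $H(P,P_0)\le r$ and $(p,\pi,\theta)=(p_0,\pi_0,\theta_0)$.*

By part (i), an interval of length at most $C/\sqrt n$ around such an estimator has worst-case coverage tending to zero. Part (ii) shows that the obstruction persists under pointwise asymptotics.

### 4.3. Many hidden layers

With many layers, randomness in their locations averages out. Their thicknesses can then be chosen to imitate any path (1), including those outside the model.

**Theorem 5 (Imitating nonparametric paths).** *Let $s<d-1$, let $P_0\in\mathcal M_{K_0}$ be interior, and let $Q_n=P^{u,v}_{1/\sqrt n}$ as in (1). For every $\epsilon>0$ there are a fixed $K$ and, for all large $n$, priors $\nu_n$ on $\{P\in\mathcal M_K:\pi=\pi_0,\ H(P,P_0)\le r_n\}$ such that*

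$$
\operatorname{TV}\Big(\int P^n\,d\nu_n(P),\ Q_n^n\Big)\le\epsilon,\qquad
\sqrt n\int|\Psi(P)-\Psi(Q_n)|\,d\nu_n(P)\le\epsilon.
$$

Applying this to the nonparametric least favorable path gives the lower bound in Theorem 2(ii).

## 5. Attaining the oracle variance

### 5.1. Proposed estimator

Split the sample into two halves. On the first, learn a label map $\phi_n$ and a set $U_n$ on which the labels are in doubt. Let $P_n'$ be the empirical measure of the second half. Let $\pi_n$ be a given propensity estimate with values in $[c,1]$, treated as nonrandom.

With $S_j=\{\phi_n=j\}\setminus U_n$ and $0/0=0$, define

$$
\hat\theta_j=\frac{P_n'(A1_{S_j}Y)}{P_n'(A1_{S_j})},\qquad
\hat\psi_n'=P_n'\Big\{\hat\theta_{\phi_n}+\frac{A1_{U_n}}{\pi_n}\big(Y-\hat\theta_{\phi_n}\big)\Big\}.
$$

Exchange the halves, and let $\hat\psi_n$ be the average of the two estimates, weighted by sample size.

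For $U_n=\emptyset$, this is the split-averaged plug-in ADML estimator for the working model $\{f\circ\phi_n\}$, and it does not use $\pi_n$. Otherwise it adds an inverse-propensity correction on $U_n$ only. The correction adds no first-order variance if $U_n$ shrinks, however slowly.

### 5.2. Large-sample theory

**Theorem 6 (Localized debiasing).** *Let $P\in\mathcal M$ vary arbitrarily with $n$, and put $E_n=\{\phi_n\ne\phi\}$. If $\lambda(E_n\cup U_n)=o_p(1)$, then*

$$
\hat\psi_n'-\Psi(P)=P_n'D_P+o_p(n^{-1/2})+O_p\Big\{\lambda(E_n\setminus U_n)+\int_{E_n\cap U_n}|\pi_n-\pi|\Big\}.
$$

The learner may thus mislabel a volume much larger than $n^{-1/2}$, provided it can identify a small region containing its mistakes.

**Lemma 2 (Learning the strata).** *For each $K$ there is a penalized least-squares estimator $\mu_n$, with label map $\phi_n$, such that:*

*(i) $E_P\{\|\mu_n-\mu\|^2+\lambda(E_n)\}\le Cn^{-2a}$ for all $P\in\mathcal M_K$;*

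*(ii) if $s=d-1$, this expectation is $o(n^{-1/2})$ at each fixed $P\in\mathcal M_K$.*

*On $\mathcal M^\uparrow$, the bound in (i) is also attained with $\phi_n$ of the form (A4). Let $U_n$ consist of the points within vertical distance $1/\log n$ of a fitted split or of the faces $z=0,1$. Then $E_n\subset U_n$ with probability tending to one, uniformly on $\mathcal M^\uparrow$.*

**Corollary 1 (Oracle equivalence).** *Use the learners of Lemma 2.*

*(i) With $U_n=\emptyset$, the estimator $\hat\psi_n$ is oracle-equivalent at every $P\in\mathcal M_K$ if $s\ge d-1$, and uniformly so if $s>d-1$.*

*(ii) With $U_n$ as in Lemma 2, it is uniformly oracle-equivalent on $\{P\in\mathcal M^\uparrow:\|\pi-\pi_n\|\le n^{-b}\}$ whenever $a+b>1/2$.*

The last condition is the product-rate condition of AIPW. Below the smoothness threshold, its exponent is necessary even for root-$n$ consistency.

**Theorem 7 (Necessity of the product rate).** *Suppose $\gamma:=a+\max(a,b)<1/2$. For every $\gamma'>\gamma$,*

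$$
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{P\in\mathcal M^\uparrow:\ \|\pi-1/2\|\le n^{-b}}P^n\big(|T_n-\Psi(P)|>n^{-\gamma'}\big)\ge\tfrac12.
$$

## 6. Conclusion and practical considerations

For general strata with $K\ge J+1$ smooth splits, ADML matches the oracle everywhere over exactly the range of smoothness in which any estimator can. Below that range, a stratum can contain an undetectable layer far from every visible boundary. Uniform protection against many such layers costs the full nonparametric variance. For ordered strata, labeling errors stay close to the visible boundaries, and debiasing there is enough. In applications, knowing where a learner can be wrong may therefore substitute for a fast learning rate.

We have not determined the uniform behavior on $\mathcal M_K$ at $s=d-1$, the behavior on the line $a+b=1/2$ when $s<d-1$, or the exact minimax constant for fixed $K$ below the threshold. The learner of Lemma 2 is a theoretical construction, although Theorem 6 applies to any learner meeting its condition.

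## Appendix A. Expanded related work

*Lower bounds for debiased estimation.* The closest bound is Proposition 2 of Bonvini et al. (2024). Under a smoothness condition like that of VCLV, they show that the squared regression error is unavoidable when no accurate propensity estimate is available. Theorems 4 and 5 allow a known propensity score and concern the attainable variance.

*Unattainable information bounds.* Ritov and Bickel (1990) give models with finite information bounds and no root-$n$ estimator. Robins and Ritov (1997) show that uniform efficiency can fail with a known propensity score when the regression is unrestricted. In our model the regression is uniformly learnable at a polynomial rate, and with known $\pi$ the target is uniformly root-$n$ estimable.

*Set and volume estimation.* The rate $n^{-2a}$ for estimating a set with a Hölder boundary is classical. So is the idea of estimating its volume by splitting the sample and correcting near a pilot boundary (Korostelev and Tsybakov, 1993; see also Arias-Castro et al., 2016). Section 5 combines that idea with stratification and inverse-propensity weighting.

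*Hidden geometric structure.* Arias-Castro et al. (2006) study the detection of Hölder filaments. Bounding a likelihood ratio through the overlap of two random sets is the method of Arias-Castro et al. (2008) and Addario-Berry et al. (2010). The proof of Lemma 1 adapts moment calculations for Gaussian local times (Berman, 1973; Xiao, 1997) to a field confined to a Hölder ball. Theorem 4(ii) uses a classical gliding hump construction.

*Moment matching.* Theorem 7 uses matched moments of a random covariate density. Related constructions appear in Zeng et al. (2024) and Aronow and Lopatto (2026).

## Appendix B. Proofs for Section 3

Throughout the proofs, $C$ denotes a constant that does not depend on $n$ and may change from line to line.

**Lemma 3.** *Let $\theta,\theta'\in\Theta$, and let $\phi,\phi'$ be label maps with $\lambda(\phi=j)\ge c$ for all $j$. Then*

$$
\lambda(\phi\ne\phi')+\max_j|\theta_j-\theta'_j|^2\le C(c)\,\|\theta_\phi-\theta'_{\phi'}\|^2.
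$$

*Proof.* Write $e=\|\theta_\phi-\theta'_{\phi'}\|$. The claim is trivial if $e^2\ge c^3/9$. Otherwise, each $j$ has an index $j'$ with $|\theta_j-\theta'_{j'}|<c/3$. By separation, the map $j\mapsto j'$ is strictly increasing, so it is the identity.

Hence $|\theta_\phi-\theta'_{\phi'}|\ge2c/3$ on $\{\phi\ne\phi'\}$, which bounds the first term. For the second,

$$
\sqrt c\,|\theta_j-\theta_j'|\le\|\theta_\phi-\theta'_\phi\|\le e+\lambda(\phi\ne\phi')^{1/2}.\qquad\square
$$

*Proof of Theorem 3.* By (A1), $\mu(w)$ is a ratio of bounded joint densities with denominator at least $c^2$. Thus $\|\mu_P-\mu_Q\|\le CH(P,Q)$. Direct calculation gives

$$
\Psi(Q)-\Psi(P)-QD_P=E_Q\{(1-A/\bar\pi_P)(\mu_Q-\mu_P)\}.
$$

By Lemma 3, replacing $\phi_Q$ by $\phi_P$ in $\mu_Q$ changes this by at most $CH^2(P,Q)$. What remains is

$$
\sum_j(\theta_{Q,j}-\theta_{P,j})\,(Q-P)\big[1\{\phi_P=j\}(1-A/\bar\pi_P)\big],
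$$

because the function in brackets has $P$-mean zero. Each of the two factors is at most $CH(P,Q)$ in absolute value. This proves the inequality.

Since $D_P$ is bounded, it is therefore a gradient along every path in $\mathcal M$ that is differentiable in quadratic mean. At an interior point it is also the score of the strata-preserving path (1). Hence it is the canonical gradient. $\square$

## Appendix C. Proofs for Section 4

Fix a smooth $B:\mathbb R^m\to[0,1]$ with compact support in $(-1,1)^m$ and $B=1$ on $[-1/2,1/2]^m$. Distances in $\mathbb R^m$ are taken in the maximum norm.

### C.1. Proof of Lemma 1

Choose $s'\in(s,m)$ and independent variables $\xi_{jk}$, uniform on $[-1,1]$. Set

$$
\zeta(x)=c_0\sum_{j\ge0}2^{-js'}\sum_{k\in\mathbb Z^m}\xi_{jk}B(2^jx-k).
$$

The inner sum has $C^s$ norm at most $C2^{js}$. We can therefore fix $c_0>0$ so that $\|\zeta\|_{C^s}\le1$ for every realization.

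Fix a measurable function $y$, a number $\epsilon>0$ and distinct points $x_1,\dots,x_r\in[0,1]^m$. Put $d_1=1$ and $d_i=\min_{l<i}|x_i-x_l|$ for $i\ge2$. Choose $j$ with $2\le2^jd_r<4$, and $k$ with $|2^jx_r-k|\le1/2$. The bump $B(2^j\cdot-k)$ equals one at $x_r$ and vanishes at $x_1,\dots,x_{r-1}$.

Condition on every coefficient except $\xi_{jk}$. This determines $\zeta(x_1),\dots,\zeta(x_{r-1})$, while $\zeta(x_r)$ is uniform on an interval of length $2c_02^{-js'}$. Induction on $r$ gives

$$
\Pr\{|\zeta(x_i)-y(x_i)|\le\epsilon\text{ for all }i\le r\}\le\prod_{i\le r}C\epsilon\,d_i^{-s'}. \tag{3}
$$

For $i\ge2$ and fixed $x_1,\dots,x_{i-1}$, the set $\{x_i:d_i\le\delta\}$ has volume at most $i(2\delta)^m$. As $s'<m$,

$$
\int d_i^{-s'}\,dx_i\le\int_0^\infty\min(1,\,i2^mq^{-m/s'})\,dq\le Ci^{s'/m}.
$$

Let $\Lambda=\epsilon^{-1}\lambda\{x:|\zeta(x)-y(x)|\le\epsilon\}$. Integrating (3) over $x_r,\dots,x_1$ in turn gives $E\Lambda^r\le C^r(r!)^{s'/m}$. Hence

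$$
Ee^{h\Lambda}\le\Gamma(h):=\sum_{r\ge0}(Ch)^r(r!)^{s'/m-1}<\infty,
$$

uniformly in $y$ and $\epsilon$.

Finally, condition on $(V,V',\zeta')$, and take $y=\zeta'+(V'-V)/\eta$ and $\epsilon=t/\eta$. The vertical section of $S\cap S'$ above $x$ has length at most $t$. It is empty unless $|\zeta(x)-y(x)|\le\epsilon$. Thus $\lambda(S\cap S')\le t^2\Lambda/\eta$, which proves the lemma. $\square$

### C.2. The effect of one layer

Let $P_\mu$ and $P_{\bar\mu}$ share $(p,\pi)$, where $\mu$ is random and $\bar\mu$ is fixed. With $\mu'$ an independent copy of $\mu$, direct calculation gives

$$
1+\chi^2(EP_\mu^n,P_{\bar\mu}^n)=E(1+Z)^n\le Ee^{nZ},\qquad
Z=\int\frac{p\pi(\mu-\bar\mu)(\mu'-\bar\mu)}{\bar\mu(1-\bar\mu)}. \tag{4}
$$

Put $j^*=j+1$ for $j<J$, and $J^*=1$. Given $P_0\in\mathcal M$, let $\Delta_j=\theta_{0,j^*}-\theta_{0,j}$ and $\Delta=\Delta_{\phi_0}$, so that $c\le|\Delta|\le1$. Let $P_S$ be obtained from $P_0$ by changing each label $j$ to $j^*$ on $S$. Its regression is $\mu_0+\Delta1_S$, and $H^2(P_S,P_0)\le C\lambda(S)$. Relabeling on a layer (2) requires two additional splits.

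**Lemma 4.** *Let $s<m$, and let $\hat\psi_n$ be asymptotically linear at $P_0\in\mathcal M$ with mean-zero influence function $D\in L^2(P_0)$. Define*

$$
\dot D(w)=D(w,1,1)-D(w,1,0),\qquad f=(\pi_0\dot D-1)\Delta p_0.
$$

*Let $S\subset[0,1]^d$ be a layer (2) with $t=h/\sqrt n$, where $h$ and $\eta$ are fixed. Draw $S$ and then sample from $P_S^n$. Then*

$$
\sqrt n\{\hat\psi_n-\Psi(P_S)\}=\sqrt n\int_Sf+G_n+o_p(1),\qquad EG_n^2=P_0D^2.
$$

*Proof.* By (4) and Lemma 1,

$$
1+\chi^2(EP_S^n,P_0^n)\le Ee^{Cn\lambda(S\cap S')}\le\Gamma(Ch^2/\eta).
$$

The mixture is thus contiguous to $P_0^n$. The expansion $\hat\psi_n=\Psi(P_0)+P_nD+o_p(n^{-1/2})$ therefore remains valid under it.

Couple each observation $O_i$ with $O_i^0\sim P_0$, using the same $(W_i,A_i)$ and the same uniform variable to generate both outcomes. Put $G_n=n^{-1/2}\sum_iD(O_i^0)$. Given $S$, the differences

$$
D(O_i)-D(O_i^0)=\dot D(W_i)(Y_i-Y_i^0)
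$$

are independent. They have mean $\int_S\dot D\Delta\pi_0p_0$ and second moment at most $\int_S\dot D^2p_0$. The latter tends to zero uniformly in $S$, because $\dot D\in L^2(\lambda)$ and $\lambda(S)\le t\to0$.

Apply Chebyshev's inequality and subtract $\Psi(P_S)-\Psi(P_0)=\int_S\Delta p_0$. $\square$

### C.3. Proof of Theorem 4

*Part (i).* Suppose both $f=0$ and $E_0(D\mid W)=\mu_0-\Psi(P_0)$ almost everywhere. Then

$$
P_0(DD^{\rm np}_{P_0})=\operatorname{var}_0\mu_0+E_0\{\mu_0(1-\mu_0)\dot D\}=\sigma^2_{\rm np}(P_0).
$$

Cauchy–Schwarz would give $P_0D^2\ge\sigma^2_{\rm np}(P_0)$. So one of the two identities fails.

If the second fails, choose a bounded mean-zero $v(W)$ with $\kappa=E_0\{v(D-\mu_0)\}\ne0$. The distributions $P^{0,v}_{h/\sqrt n}$ lie in $\mathcal N_n(\mathcal M_K)$ for large $n$. By Le Cam's third lemma, the scaled estimation error under them converges to $N(h\kappa,P_0D^2)$. Letting $h\to\infty$ proves the claim.

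Otherwise, $f$ has a Lebesgue point $w_0=(x_0,z_0)\in(0,1)^d$ with $f(w_0)\ne0$. Let $Q\subset[0,1]^d$ be the cube centered at $w_0$ with half-side $\delta$. In (2), take

$$
V\sim\text{Unif}[z_0-\delta/2,z_0+\delta/2],\qquad\eta=\delta/4,\qquad\tau(x)=tB\{(x-x_0)/\delta\},\qquad t=h/\sqrt n.
$$

For large $n$, we have $S\subset Q$ and $P_S\in\mathcal N_n(\mathcal M_{K+2})$. Also $\lambda(S)\ge t\delta^m$ and $\Pr(w\in S)\le t/\delta$. Therefore

$$
E\int_S|f-f(w_0)|\le t\delta^m\cdot\delta^{-d}\int_Q|f-f(w_0)|.
$$

The last factor tends to zero with $\delta$. Given $\epsilon>0$, Markov's inequality lets us fix $\delta$, independently of $h$, so that

$$
\sqrt n\,\Big|\int_Sf\Big|\ge h\delta^m|f(w_0)|/2
$$

with probability at least $1-\epsilon$.

Now take $h$ large. By Lemma 4, the mixture probability that the scaled error exceeds $y$ has lower limit at least $1-2\epsilon$. The supremum over $\mathcal N_n(\mathcal M_{K+2})$ is at least this average, and $\epsilon$ is arbitrary.

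*Part (ii).* Suppose such an estimator exists. The set $\{\pi_0>\bar\pi_0\}$ has positive volume, and $\phi_0$ is locally constant off the graphs of its splits. By continuity of $\pi_0$, there are $\kappa>0$ and a cube $Q=Q'\times[z_0-\delta,z_0+\delta]$, inside one stratum $j$, on which $\pi_0\ge(1+2\kappa)\bar\pi_0$.

Choose $\epsilon_0\in(0,\delta/2)$ so small that every $S\subset Q$ with $\lambda(S)\le\epsilon_0$ satisfies

$$
P_S\in\mathcal M,\qquad H(P_S,P_0)\le r,\qquad \pi_0\ge(1+\kappa)\bar\pi_{P_S}\ \text{ on }Q\setminus S. \tag{5}
$$

Take disjoint cubes in $Q'$ with centers $x_i$ and half-sides $2\delta_i$, for $i\ge1$. Put $\chi_i=B\{(\cdot-x_i)/\delta_i\}$ and $\tilde\chi_i=B\{(\cdot-x_i)/(2\delta_i)\}$, so that $\tilde\chi_i=1$ on the support of $\chi_i$. Fix $\eta_i>0$ such that $\|\eta_i\tilde\chi_i\zeta\|_{C^s}\le2^{-i}\epsilon_0$ for every realization of $\zeta$.

We will choose realizations $\zeta_i$ and thicknesses $t_i$ with $\|t_i\chi_i\|_{C^s}\le2^{-i}\epsilon_0$. For $0\le i\le\infty$, let $P^{(i)}$ relabel $P_0$ between the graphs of

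$$
g^{(i)}=z_0+\sum_{l\le i}\eta_l\tilde\chi_l\zeta_l\qquad\text{and}\qquad g^{(i)}+\sum_{l\le i}t_l\chi_l.
$$

Both functions lie in $\Sigma$. The region between them lies in $Q$ and has volume at most $\epsilon_0$. By (5), the estimator is oracle-equivalent at each $P^{(i)}$, including $P^{(\infty)}$.

Set $n_0=1$, and suppose $P^{(i-1)}$ and $n_{i-1}$ are chosen. Apply Lemma 4 at $P^{(i-1)}$ with $V=z_0$, $\eta=\eta_i$ and $\tau=h\chi_i/\sqrt n$. On this layer,

$$
f=(\pi_0/\bar\pi_{P^{(i-1)}}-1)\Delta_jp_0
$$

has constant sign and satisfies $|f|\ge\kappa c^2$. Take $h$ large. Then, for every sufficiently large $n_i$, some realization $\zeta_i$ with $t_i=h/\sqrt{n_i}$ gives

$$
(P^{(i)})^{n_i}\big(\sqrt{n_i}\,|\hat\psi_{n_i}-\Psi(P^{(i)})|>i+1\big)\ge1-2^{-i}.
$$

Choose such an $n_i>n_{i-1}$, large enough that $\|t_i\chi_i\|_{C^s}\le2^{-i}\epsilon_0$ and $t_i\le c2^{-i}/n_{i-1}$.

Both $\operatorname{TV}(P^{(i)},P^{(\infty)})$ and $|\Psi(P^{(i)})-\Psi(P^{(\infty)})|$ are at most $c^{-1}\sum_{l>i}t_l\le2^{-i}/n_i$. Hence

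$$
(P^{(\infty)})^{n_i}\big(\sqrt{n_i}\,|\hat\psi_{n_i}-\Psi(P^{(\infty)})|>i\big)\ge1-2^{1-i}.
$$

This contradicts oracle equivalence at $P^{(\infty)}$. $\square$

### C.4. Proof of Theorem 5

We fix $\eta\in(0,1/8)$ and an integer $N$, to be chosen at the end. All bounds hold for $n$ sufficiently large given $(\eta,N)$. The constants $C$ do not depend on $\eta$ or $N$.

*The prior.* Put $\beta=1+\sup|u/\Delta|$ and $\rho=\beta+u/\Delta$, so that $0\le\rho\le2\beta$. By mollification, choose a smooth $\tilde\rho$ with values in $[0,2\beta]$ and $\|\tilde\rho-\rho\|\le\eta$. Let $L_\eta$ be its Lipschitz constant.

For $k\le N$, take independent copies $\zeta_k$ of $\zeta$ and independent $V_k\sim\text{Unif}[2\eta,1-2\eta]$. Define

$$
S_k=\Big\{(x,z):0<z-\frac{k-1+V_k+\eta\zeta_k(x)}{N}\le\frac{\tilde\rho(x,k/N)}{N\sqrt n}\Big\}.
$$

This layer lies in the slab $(k-1)/N<z\le k/N$ and has thickness at most $t=2\beta/(N\sqrt n)$. Let $S=\bigcup_kS_k$.

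Let $\nu_n$ be the law of the distribution with covariate density $p_0(1+v/\sqrt n)$, propensity score $\pi_0$, levels $\theta_{0,j}-\beta\Delta_j/\sqrt n$, and labels changed from $j$ to $j^*$ on $S$. Since $P_0$ is interior, this distribution lies in $\mathcal M_{K_0+2N}$. Its Hellinger distance from $P_0$ is at most $Cn^{-1/4}\le r_n$. Its regression is

$$
\mu_S=\mu_0-\beta\Delta/\sqrt n+\Delta^{(n)}1_S,
$$

where $\Delta^{(n)}$ is nonrandom and $\sup|\Delta^{(n)}-\Delta|\le C/\sqrt n$.

*The mean regression.* Let $q_n(w)=\Pr(w\in S)$. The density of $V_k+\eta\zeta_k(x)$ is at most $(1-4\eta)^{-1}$, with equality on $[3\eta,1-3\eta]$. Hence $\sqrt n\,q_n\le4\beta$ everywhere, and

$$
\sqrt n\,q_n(x,z)=\frac{\tilde\rho(x,k/N)}{1-4\eta}\qquad\text{when }Nz-k+1\in[4\eta,1-3\eta].
$$

It follows that $\|\sqrt n\,q_n-\rho\|\le Ce$, where $e=\sqrt\eta+L_\eta/N$.

Put $\bar\mu_n=E\mu_S$. Since $u=\Delta(\rho-\beta)$, we obtain

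$$
\|\sqrt n(\bar\mu_n-\mu_0)-u\|\le Ce.
$$

Let $\bar Q_n$ be $Q_n$ with its regression replaced by $\bar\mu_n$. By (4) and the linearity of $\Psi$ in $\mu$,

$$
\chi^2(\bar Q_n^n,Q_n^n)\le\exp(Ce^2)-1,\qquad\sqrt n\,|\Psi(\bar Q_n)-\Psi(Q_n)|\le Ce. \tag{6}
$$

*Fluctuation of the target.* Under $\nu_n$, the mean of $\Psi(P)$ is $\Psi(\bar Q_n)$. Up to a constant, $\Psi(P)$ is a sum of $N$ independent terms, each bounded by $Ct$. Thus

$$
n\int\{\Psi(P)-\Psi(\bar Q_n)\}^2\,d\nu_n\le C/N. \tag{7}
$$

*Fluctuation of the likelihood.* Apply (4) with $\bar\mu=\bar\mu_n$. Then $Z=\sum_kZ_k$, where

$$
Z_k=\int_{\text{slab }k}\omega_n(1_{S_k}-q_n)(1_{S_k'}-q_n)
$$

for a nonrandom weight $0\le\omega_n\le C$. The $Z_k$ are independent and have mean zero.

Put $\Lambda_k=(\eta/N)t^{-2}\lambda(S_k\cap S_k')$. Lemma 1 gives $E\exp(h\Lambda_k)\le\Gamma(h)$. Both $\lambda(S_k)$ and the integral of $q_n$ over a slab are at most $t$, so

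$$
n|Z_k|\le Cn\{\lambda(S_k\cap S_k')+t\sup q_n\}\le\frac{C}{\eta N}(1+\Lambda_k).
$$

Take $N$ large enough that the factor $C/(\eta N)$ is at most one. The inequality $\exp(y)\le1+y+y^2\exp|y|$ then gives $E\exp(nZ_k)\le1+C/(\eta N)^2$. By independence,

$$
\chi^2\Big(\int P^n\,d\nu_n,\ \bar Q_n^n\Big)\le\exp\{C/(\eta^2N)\}-1. \tag{8}
$$

Choose $\eta$ small and then $N$ large. Since $\operatorname{TV}\le\sqrt{\chi^2}$, the bounds (6)–(8) prove the theorem with $K=K_0+2N$. $\square$

## Appendix D. Proofs for Section 5

### D.1. Proof of Theorem 6

Condition on the training half. If a function $f$ is bounded by $C$ and vanishes unless $W\in E_n\cup U_n$, Chebyshev's inequality gives $P_n'f=Pf+o_p(n^{-1/2})$.

The sets $S_j$ and $\{\phi=j\}$ differ only within $E_n\cup U_n$. Moreover,

$$
|P\{A1_{S_j}(Y-\theta_j)\}|\le C\lambda(E_n\setminus U_n),\qquad P[A1\{\phi=j\}(Y-\theta_j)]=0.
$$

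The denominator of $\hat\theta_j$ is $P(A=1,\phi=j)+o_p(1)$, and this probability is at least $c^3$. Therefore

$$
\hat\theta_j-\theta_j=\frac{P_n'[A1\{\phi=j\}(Y-\theta_j)]}{P(A=1,\phi=j)}+o_p(n^{-1/2})+O_p\{\lambda(E_n\setminus U_n)\}. \tag{9}
$$

Let $f=\theta_{\phi_n}-\mu+A1_{U_n}(Y-\theta_{\phi_n})/\pi_n$. We have the identity

$$
\hat\psi_n'=P_n'\mu+P_n'f+\sum_j(\hat\theta_j-\theta_j)\,P_n'\big[1\{\phi_n=j\}(1-A1_{U_n}/\pi_n)\big].
$$

The last empirical mean is $P(\phi=j)+o_p(1)$. The function $f$ vanishes off $E_n\cup U_n$, and

$$
|Pf|=\Big|\int(\theta_{\phi_n}-\mu)(1-1_{U_n}\pi/\pi_n)\,p\Big|\le C\lambda(E_n\setminus U_n)+C\int_{E_n\cap U_n}|\pi_n-\pi|.
$$

Substituting (9) completes the proof. $\square$

### D.2. Proofs of Lemma 2 and Corollary 1

We use three published results.

- The ball $\Sigma$ has a $\delta$-net in the supremum norm with log-cardinality at most $C\delta^{-m/s}$ (Kolmogorov and Tikhomirov, 1959).
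- The unit ball $\mathbb B$ of the Sobolev space $W^{m,2}((0,1)^m)$ has a $\delta$-net in $L^2$ with log-cardinality at most $C/\delta$ (Birman and Solomjak, 1967).
- Let $Y\in[0,1]$ have regression $f_0$. Let a countable family of $[0,1]$-valued candidates have weights $\kappa$ with $\sum_fe^{-\kappa(f)}\le1$. There are absolute constants $C_1,C_2$ such that a minimizer $\hat f$ of $P_n(Y-f)^2+C_1\kappa(f)/n$ satisfies (Barron, 1991)

$$
E\|\hat f-f_0\|_{L^2(P)}^2\le C_2\inf_f\Big\{\|f-f_0\|_{L^2(P)}^2+\frac{1+\kappa(f)}n\Big\}.
$$

*The learner.* For each $l\ge1$, take as candidate splits a $2^{-l}$-net of $\Sigma$ contained in $\Sigma$. Give its elements weight $l$ plus the log-cardinality of the net.

If $s=m$, also enumerate the polynomials with rational coefficients as $f_1,f_2,\dots$. For all $i,k,l\ge1$, include an $L^2$-net of $f_i+2^{-k}\mathbb B$ with radius $2^{-k-l}$ and log-cardinality at most $C2^l$. Give its elements weight $i+k+l$ plus the log-cardinality. The combined weights satisfy $\sum e^{-\kappa}\le1$.

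A candidate regression is $A\theta'_{\phi'(W)}$. Here $\phi'$ is any label map built from $K$ candidate splits, and $\theta'$ belongs to an $n^{-1/2}$-net of $\Theta$ contained in $\Theta$. Its weight is the sum of the weights of its splits plus $C\log n$. Barron's inequality, (A1) and Lemma 3 give

$$
E_P\{\|\mu_n-\mu\|^2+\lambda(E_n)\}\le C\sum_{k\le K}\inf_{g'}\Big\{\int|g_k-g'|+\frac{\kappa(g')}{n}\Big\}+\frac{C\log n}{n}.
$$

*Parts (i) and (ii).* Each infimum is at most $\min_l\{2^{-l}+(l+C2^{lm/s})/n\}\le Cn^{-2a}$. This proves (i).

If $s=m$, then $\Sigma\subset W^{m,2}$, in which the rational polynomials are dense. Given $g\in\Sigma$ and $k\ge1$, some $i$ therefore has $g\in f_i+2^{-k}\mathbb B$. The infimum for $g$ is at most

$$
\min_l\{2^{-k-l}+(i+k+l+C2^l)/n\}\le C2^{-k/2}n^{-1/2}+o(n^{-1/2}).
$$

Since $k$ is arbitrary, (ii) follows.

*Ordered strata.* Restrict the candidates to the form (A4), with splits from the nets of $\Sigma$. The proof of (i) is unchanged.

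Let $G_j(x)$ be the $j$th smallest of the true splits at $x$, truncated to $[0,1]$, and define $\hat G_j$ likewise from the fitted splits. Apart from the face $z=0$, the set $E_n$ is the union over $j$ of the regions between $G_j$ and $\hat G_j$. All these functions are Hölder with exponent $s\wedge1$ and a common constant.

If $\sup|G_j-\hat G_j|>1/\log n$ for some $j$, it follows that

$$
\lambda(E_n)\ge C^{-1}(\log n)^{-1-m/(s\wedge1)}.
$$

By (i) and Markov's inequality, this has uniformly vanishing probability. Otherwise $E_n\subset U_n$. $\square$

*Proof of Corollary 1.* Apply Theorem 6 to each half. In (i), Lemma 2 gives $\lambda(E_n)=o_p(n^{-1/2})$, uniformly if $s>m$ and pointwise if $s=m$.

In (ii), $\lambda(U_n)\le2J/\log n$, and $E_n\setminus U_n$ is empty with probability tending to one. By Cauchy–Schwarz, $\int_{E_n}|\pi_n-\pi|=O_p(n^{-a-b})$. $\square$

### D.3. Proof of Theorem 7

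Fix $0<\eta<\min(\gamma',1/2)-\gamma$ and an integer $R>1/\eta$. The function $1/t$ is not a polynomial. By the Hahn–Banach theorem, there are two probability laws on $[1/4,3/4]$ with equal moments through order $R$ and different means of $1/t$.

*The priors.* Start from $p=1$, $\pi=1/2$, $\theta_j=j/(J+1)$ and $g_j=j/J$. Let $k=\lceil n^{(1+\eta)/(s+m)}\rceil$, and divide $[0,1]^m$ into $k^m$ equal cubes with centers $x_i$. Put $\chi_i=B\{2k(\cdot-x_i)\}$ and $\delta=c_1k^{-s}$. For small $c_1$, the split

$$
g_1=1/J+\delta\sum_i\omega_i\chi_i
$$

belongs to $\Sigma$ for all $\omega_i\in\{0,1\}$.

Let $F_i=\{1/J<z\le1/J+\delta\chi_i(x)\}$, and let $F_i'$ be its upward translate by $1/(2J)$. For large $n$, the regression is $\theta_2-(\theta_2-\theta_1)\omega_i$ on $F_i$ and $\theta_2$ on $F_i'$. These cells have a common volume $v_n\asymp n^{-1-\eta}$.

Put $\epsilon=\min(1,n^{-b}\delta^{-1/2})/8$. Independently for each $i$, draw $T_i$ from one of the two laws and an independent uniform sign $\xi_i$. Then draw $\omega_i$ with

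$$
\Pr(\omega_i=1\mid T_i,\xi_i)=\frac12+\frac{\xi_i}{8T_i}.
$$

Set the treated and control densities to

$$
\big(p\pi,\ p(1-\pi)\big)=\begin{cases}(T_i,\ T_i+\epsilon\xi_i)&\text{on }F_i,\\(1-T_i,\ 1-T_i-\epsilon\xi_i)&\text{on }F_i',\end{cases}
$$

and leave them equal to $1/2$ elsewhere.

Each pair $F_i\cup F_i'$ has probability $2v_n$. Also $p\in[3/8,13/8]$, $\pi\ge1/3$ and $\|\pi-1/2\|\le2\epsilon\sqrt\delta\le n^{-b}$. The two laws of $T_i$ thus give two priors on the stated class.

*The mixtures are indistinguishable.* Each mixture likelihood factors over the pairs. Each observation in pair $i$ contributes a factor that is affine in $T_i$. Every factor depending on $\omega_i$ is a multiple of $T_i$.

If the pair contains at most $R$ observations, the product of its factors is therefore $q_0(T_i)+\omega_iT_iq_1(T_i)$. Here $q_0$ and $q_1$ are polynomials, depending on $\xi_i$ and the data, of degrees at most $R$ and $R-1$. Averaging over $\omega_i$ gives

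$$
q_0(T_i)+(T_i/2+\xi_i/8)\,q_1(T_i),
$$

which has the same mean under both laws.

The two mixture densities thus agree unless some pair contains more than $R$ observations. Their total variation distance is at most $k^m(2nv_n)^{R+1}=O(n^{1-\eta R})\to0$.

*The targets are separated.* Up to a nonrandom constant,

$$
\Psi(P)=-(\theta_2-\theta_1)\,v_n\sum_i\omega_i(2T_i+\epsilon\xi_i).
$$

Each summand has mean $ET_i+\epsilon E(1/T_i)/8$. The two prior means of $\Psi$ therefore differ by order $\epsilon\delta\gtrsim n^{-\gamma-\eta}$. Both prior standard deviations are at most $Cv_nk^{m/2}\le C\sqrt{v_n}=o(n^{-1/2})$.

The separation dominates both these standard deviations and $n^{-\gamma'}$. Comparing an estimator with the midpoint of the two means gives a test between the mixtures. The two error probabilities of any such test sum to at least $1-o(1)$, which proves the theorem. $\square$

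## Appendix E. Proofs for Section 2

*Proof of Theorem 1.* Sufficiency and uniformity are Corollary 1(i).

For necessity, take $p_0=1$, $\theta_{0,j}=j/(J+1)$, ordered splits $g_j=j/J$ and $\pi_0(x,z)=(1+z)/3$. This is an interior point of $\mathcal M_{J-1}$ with $\sigma_{\rm or}<\sigma_{\rm np}$. Theorem 4(ii) applies, and $\mathcal M_{J+1}\subset\mathcal M_K$. $\square$

*Proof of Theorem 2: upper bounds.* Consider any sequence of distributions in $\mathcal N_n$. Hellinger convergence gives $p\to p_0$ and $\pi\to\pi_0$ in $L^1$. Lemma 3 gives $\theta\to\theta_0$ and $\lambda(\phi\ne\phi_0)\to0$. Both variances therefore converge to their values at $P_0$.

The influence functions are uniformly bounded. Corollary 1 with $\pi_n=\pi_0$ and the Lindeberg theorem give the upper bounds in (i) and (iii).

For (ii), use the cross-fitted AIPW estimator based on $\mu_n$ and $\pi_0$. Conditionally on the training half, $P_n'\{\mu_n+A(Y-\mu_n)/\pi_0\}-\Psi(P)-P_n'D_P^{\rm np}$ has mean

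$$
\int(\mu_n-\mu)(1-\pi/\pi_0)\,p=O_p(n^{-a-b})
$$

and variance at most $Cn^{-1}(\|\mu_n-\mu\|^2+\|\pi-\pi_0\|^2)$. It is thus $o_p(n^{-1/2})$. Hence $\limsup_nR_n(\mathcal M_K)\le R_{\rm np}$ for each $K\ge K_0$.

*Lower bounds.* We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For a path $P_t$ of the form (1) with Cramér–Rao bound $\sigma^2$, it states that every estimator sequence satisfies

$$
\sup_{I\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{h\in I}E_{P_{h/\sqrt n}}\,\ell\big(\sqrt n\{T_n-\Psi(P_{h/\sqrt n})\}\big)\ge\int\ell\,dN(0,\sigma^2). \tag{10}
$$

For each $h$, the strata-preserving path lies in $\mathcal N_n$ at $t=h/\sqrt n$ when $n$ is large. This gives the lower bounds in (i) and (iii).

For (ii), let $R^*=\lim_K\liminf_nR_n(\mathcal M_K)$, which exists by monotonicity in $K$. Choose increasing sample sizes $n_K$ and estimators $T_{n_K}$ whose maximal risk on $\mathcal N_{n_K}(\mathcal M_K)$ is at most $R^*+1/K$. Define $T_n$ arbitrarily for other $n$.

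Take the path with score $D^{\rm np}_{P_0}$, a finite set $I$ and $\epsilon>0$. Apply Theorem 5 to $(hu,hv)$ for each $h\in I$. All the resulting priors are supported on $\mathcal N_n(\mathcal M_{K_1})$ for one fixed $K_1$.

The loss is bounded by $M$ and has Lipschitz constant $2\sqrt M$. Thus, for large $K\ge K_1$, the maximum in (10) at $n=n_K$ is at most

$$
R^*+1/K+(M+2\sqrt M)\epsilon.
$$

Since $I$ and $\epsilon$ are arbitrary, (10) gives $R^*\ge R_{\rm np}$. $\square$
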